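# Tight rates of learning from data by kernel networks with a limited number of units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimization of a regularized empirical error is studied over networks with \(n\) kernel units whose centers may be placed anywhere in the domain. For every Mercer kernel and every sample of inputs, the gap to the global minimum is estimated from above and from below in terms of one sequence \(\sigma_n\) of worst-case errors of \(n\)-term approximation. For a regularization parameter \(\gamma\), the lower bound is \(\sigma_n^2/\gamma\). The upper bound, for \(2n\) units, is the geometric mean of \(\sigma_0^2,\dots,\sigma_{n-1}^2\) divided by \(\gamma\). The estimates characterize the kernels admitting any given polynomial rate, and they extend to nonconvex losses. For additive Lipschitz kernels they give the optimal dimension-independent rate \(1/(\gamma n^2)\), whereas centers selected from the data cannot guarantee more than \(1/(\gamma n)\).

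## 1 Introduction

A finite sample \((x_1,y_1),\dots,(x_m,y_m)\) does not determine an input/output mapping, so a learning method has to balance the fit to the sample against some measure of regularity. In kernel methods this is done by minimizing
\[
\mathcal E_{\gamma,K}(f)=\mathcal E(f)+\gamma\|f\|_K^2,\qquad \mathcal E(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,
\]
over the Hilbert space with reproducing kernel \(K\). By the Representer Theorem (see, e.g., [9]), the minimum is attained at a network \(g^*\) with one hidden unit for each input. When only \(n\ll m\) units can be afforded, the achievable value exceeds the minimum by an amount that we denote by \(D_n\).

Kůrková and Sanguineti [13, Theorem 4.3] estimated \(D_n\) by combining the Maurey–Jones–Barron theorem with a modulus of continuity of \(\mathcal E_{\gamma,K}\). Their bound has the form \(a/n+b/\sqrt n\), with coefficients depending on \(m\) and on the variation of \(g^*\). Related bounds appear in [14], [15]. For smooth losses, the order \(1/n\) follows from greedy approximation [23]. For convex Lipschitz losses, stochastic gradient descent, which adds at most one unit per step, gives the order \(1/(\gamma n)\) [18].

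Faster rates are known for the Nyström method when the eigenvalues of the kernel decrease quickly [1], [3], [10], [19]; see also [8], [11] for the selection of points. This method minimizes over a linear space that is chosen without looking at the outputs. The networks of [13], like the reduced sets of [7], have free centers and form a nonlinear set. Eigenvalues do not determine what such networks can achieve.

We show that their performance is governed by the numbers \(\sigma_n\), the worst errors in the norm \(\|\cdot\|_K\) of approximating the functions
\[
\frac1m\sum_{i=1}^m u_iK(x_i,\cdot),\qquad \frac1m\sum_{i=1}^m u_i^2\le1,
\]
by networks with \(n\) units. These numbers involve neither the outputs nor \(\gamma\). Our main result, Theorem 4.2, gives
\[
D_{2n}\le\frac{(\sigma_0\sigma_1\cdots\sigma_{n-1})^{2/n}}{\gamma}\,\mathcal E_{\gamma,K}(g^*)\quad\text{for all outputs,}
\]
\[
D_n\ge\frac{\sigma_n^2}{\gamma}\,\mathcal E(g^*)\quad\text{for some nonzero outputs.}
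\]
Approximating \(g^*\) directly would produce a factor \(1/\gamma^2\). We obtain \(1/\gamma\) by regularizing and approximating the residual repeatedly, with decreasing numbers of units.

It follows that a rate \(n^{-2\alpha}/\gamma\) holds for all data if and only if the unit ball in variation is approximable at the rate \(n^{-\alpha}\). For additive Lipschitz kernels, \(O((\gamma\varepsilon)^{-1/2})\) units give accuracy \(\varepsilon\) in every dimension. In high dimensions, any method that takes its centers from the data, or uses a linear space independent of the outputs, may need a number of order \((\gamma\varepsilon)^{-1}\).

The closest relative of our argument is the Aubin–Nitsche duality behind the doubling of rates in kernel approximation [12], [20], [22]. Those results concern orthogonal projections. Here the set of approximants is not linear, and the duality is replaced by a recursive inequality, which to our knowledge is new.

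Section 2 fixes the notation. Section 3 develops the estimates for Tychonov regularization in general Hilbert spaces. Section 4 applies them to regularized empirical errors, and Section 5 derives rates that are uniform over all data.

## 2 Preliminaries

Let \(X\) and \(Y\) be real Hilbert spaces, \(S:X\to Y\) a bounded linear operator, \(S^*\) its adjoint, and \(M=SS^*\). For a nonempty \(G\subseteq X\), the set of linear combinations of at most \(n\) elements of \(G\) is denoted by \(\operatorname{span}_nG\), with \(\operatorname{span}_0G=\{0\}\). These sets are closed under multiplication by scalars, and
\[
\operatorname{span}_nG+\operatorname{span}_kG=\operatorname{span}_{n+k}G.
\]
The distance of \(f\) from a set \(A\) is written \(\|f-A\|\), and similarly for other norms.

The *\(G\)-variation* \(\|\cdot\|_G\) is the Minkowski functional of the closure of \(\operatorname{conv}(G\cup-G)\) (see [13]). Maurey's lemma states that every \(f\in\operatorname{conv}(G\cup-G)\) lies within distance \(\sup_{g\in G}\|g\|/\sqrt n\) of an average of \(n\) elements of \(G\cup-G\) (see [4]).

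For \(a>0\) and \(y\in Y\), define
\[
|f|_a^2=\|Sf\|^2+a\|f\|^2,\qquad \Phi_{y,a}(f)=\|Sf-y\|^2+a\|f\|^2.
\]
If \(u=(M+aI)^{-1}y\), then \(y-SS^*u=au\), and expansion of the squares gives
\[
\Phi_{y,a}(f)=a\langle y,u\rangle+|f-S^*u|_a^2. \tag{1}
\]
So \(S^*u\) is the unique argminimum of \(\Phi_{y,a}\).

We use two nonincreasing sequences. The first is
\[
\sigma_n=\sup_{\|u\|\le1}\|S^*u-\operatorname{span}_nG\|.
\]
The second is auxiliary: \(\theta_n\) is the least \(\theta\ge0\) such that
\[
|S^*u-\operatorname{span}_nG|_a^2\le\theta(\theta+a)\|u\|^2\qquad\text{for all }u\in Y,\ a>0. \tag{2}
\]
Approximation by zero shows that \(\theta_n\le\|S\|^2=\sigma_0^2\). Finally, \(\kappa=(1+\sqrt5)/2\).

## 3 Regularization over variable-basis functions

By (1), approximate minimization is approximation in the norm \(|\cdot|_a\). The obvious comparison of the two norms on \(X\) is \(|f|_a^2\le(\|S\|^2+a)\|f\|^2\). We first show that \(k\) additional units allow \(\|S\|^2\) to be replaced by \(\theta_k\). The proof splits an element into a regular part and a remainder, as is customary in interpolation arguments (see, e.g., [5]).

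**Proposition 3.1** *For all \(f\in X\), \(a>0\) and integers \(n,k\ge0\),*
\[
|f-\operatorname{span}_{n+k}G|_a^2\le(\theta_k+a)\,\|f-\operatorname{span}_nG\|^2.
\]

**Proof.** Put \(\lambda=\theta_k+a\). It suffices to prove that \(|h-\operatorname{span}_kG|_a\le\sqrt\lambda\,\|h\|\) for every \(h\neq0\), and to apply this to \(h=f-g\) with \(g\in\operatorname{span}_nG\).

Let \(u=(M+\lambda I)^{-1}Sh\) and \(w=h-S^*u\). Then \(Sw=\lambda u\). Thus \(w\ne0\), since \(w=0\) would give \(u=0\) and \(h=0\). With \(t=\|Sw\|^2/\|w\|^2\), we have
\[
|w|_a=\sqrt{t+a}\,\|w\|,\qquad \|u\|=\sqrt t\,\|w\|/\lambda.
\]
The triangle inequality, (2), and the inequality between geometric and arithmetic means give
\[
|h-\operatorname{span}_kG|_a\le|w|_a+\sqrt{\theta_k\lambda}\,\|u\|
=\frac{\|w\|}{\sqrt\lambda}\Big(\sqrt{\lambda(t+a)}+\sqrt{\theta_kt}\Big)
\le\frac{\|w\|}{\sqrt\lambda}(\lambda+t).
\]
On the other hand,
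\[
\|h\|\|w\|\ge\langle h,w\rangle=\|w\|^2+\langle u,Sw\rangle=\|w\|^2(\lambda+t)/\lambda.
\]
Hence \(\|w\|(\lambda+t)\le\lambda\|h\|\), and the claim follows. ∎

Applied to \(f=S^*u\), the proposition returns an estimate of the form (2) with a better constant. It can therefore be iterated.

**Theorem 3.2** *For all integers \(n,k\ge0\) the following hold:*

*(i) \(\sigma_n^2\le\theta_n\) and \(\theta_{n+k}\le\sigma_n\sqrt{\theta_k}\);*

*(ii) if \(n\ge1\), then \(\theta_{2n}\le(\sigma_0\sigma_1\cdots\sigma_{n-1})^{2/n}\);*

*(iii) if \(\alpha>0\) and \(\sigma_j\le A(j+1)^{-\alpha}\) for \(0\le j\le n\), then \(\theta_n\le A^2\big(4/(n+1)\big)^{2\alpha}\);*

*(iv) if \(P\) is the orthogonal projection onto a closed subspace contained in \(\operatorname{span}_nG\), then \(\theta_n\le\|S(I-P)\|^2\).*

**Proof.** (i) Dividing (2) by \(a\) and letting \(a\to\infty\) gives the first inequality. For the second, put \(\theta=\sigma_n\sqrt{\theta_k}\). If \(\theta\ge\theta_k\), then \(\theta_{n+k}\le\theta_k\le\theta\). Otherwise \(\sigma_n<\sqrt{\theta_k}\), so \(\sigma_n^2\le\theta\). Proposition 3.1 then yields
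\[
|S^*u-\operatorname{span}_{n+k}G|_a^2\le(\theta_k+a)\sigma_n^2\|u\|^2\le\theta(\theta+a)\|u\|^2.
\]

(ii) If \(\sigma_n=0\), then \(\theta_{2n}=0\) by (i). Let \(\sigma_n>0\) and put \(n_j=\lfloor2^{1-j}n\rfloor\) for \(j\ge1\). As \(\sum_jn_j\le2n\), applying (i) \(J\) times gives
\[
\theta_{2n}\le\theta_0^{\,2^{-J}}\prod_{j=1}^J\sigma_{n_j}^{\,2^{1-j}}.
\]
As \(J\to\infty\), the logarithm of the right-hand side tends to
\[
\sum_{j\ge1}2^{1-j}\log\sigma_{n_j}
\le2\sum_{j\ge1}\int_{2^{-j}}^{2^{1-j}}\log\sigma_{\lfloor nt\rfloor}\,dt
=\frac2n\sum_{i=0}^{n-1}\log\sigma_i.
\]

(iii) We use induction on \(n\), starting from \(\theta_0\le\sigma_0^2\le A^2\). For \(n\ge1\) let \(k=\lfloor n/2\rfloor\). Both \(k+1\) and \(n-k+1\) are at least \((n+1)/2\), so
\[
\theta_n\le\sigma_{n-k}\sqrt{\theta_k}\le\frac{4^\alpha A^2}{(n-k+1)^\alpha(k+1)^\alpha}\le A^2\Big(\frac4{n+1}\Big)^{2\alpha}.
\]

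(iv) Let \(\theta=\|S(I-P)\|^2\) and \(e=(I-P)S^*u\). Then \(\|e\|^2\le\theta\|u\|^2\) and \(\|Se\|^2\le\theta\|e\|^2\), which gives (2). ∎

The recursion in (i) can hold with equality. If \(S\) is the identity, then letting \(a\to0\) in (2) gives \(\theta_n\ge\sigma_n\), so \(\theta_n=\sigma_n\sqrt{\theta_0}\). Taking for \(G\) a fine finite net of the unit circle in \(\mathcal R^2\) makes \(\theta_1/\sigma_1^2\) arbitrarily large. Thus \(\theta_n\) cannot be bounded by a constant multiple of \(\sigma_n^2\) with the same index. We do not know whether \(\theta_{cn}\le C\sigma_n^2\) holds with absolute constants \(c\) and \(C\).

The next theorem turns these estimates into estimates of infima.

**Theorem 3.3** *For every integer \(n\ge0\) the following hold:*

*(i) for all \(y\in Y\) and \(\gamma>0\),*
\[
\inf_{\operatorname{span}_nG}\Phi_{y,\gamma}\le\Big(1+\frac{\theta_n}\gamma\Big)\min_X\Phi_{y,\gamma};
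\]

*(ii) for all \(f\in X\) and \(a>\kappa\theta_n\), there exists \(g\in\operatorname{span}_nG\) such that*
\[
\|S(f-g)\|^2\le a\big(\|f\|^2-\|g\|^2\big).
\]

**Proof.** (i) Fix \(\theta>\theta_n\) and put
\[
b=\gamma+\theta,\quad \nu=\sqrt{\theta b},\quad c=1+\nu/\theta,\quad B=M+\gamma I,\quad u=(B+\nu I)^{-1}y.
\]
Write \(g\in\operatorname{span}_nG\) as \(g=S^*u-e\). Then \(y-Sg=(\gamma+\nu)u+Se\), and so
\[
\Phi_{y,\gamma}(g)=\gamma\langle Bu,u\rangle+(2\gamma\nu+\nu^2)\|u\|^2+2\nu\langle u,Se\rangle+\|Se\|^2+\gamma\|e\|^2.
\]
Since \(2\langle u,Se\rangle\le\theta\|u\|^2+\|Se\|^2/\theta\), the last three terms sum to at most \(\nu\theta\|u\|^2+c\,|e|_{\gamma/c}^2\). By (2), the infimum of \(c\,|e|_{\gamma/c}^2\) over \(g\) is at most
\[
(c\theta^2+\gamma\theta)\|u\|^2=(\nu^2+\nu\theta)\|u\|^2.
\]
Therefore
\[
\inf_{\operatorname{span}_nG}\Phi_{y,\gamma}\le\gamma\langle Bu,u\rangle+2b(\nu+\theta)\|u\|^2. \tag{3}
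\]
By (1),
\[
\frac b\gamma\min_X\Phi_{y,\gamma}=b\langle B^{-1}y,y\rangle=b\big\langle(B+2\nu I+\theta bB^{-1})u,u\big\rangle. \tag{4}
\]
The right-hand side of (4) minus that of (3) equals \(\theta\|B^{1/2}u-bB^{-1/2}u\|^2\), which is nonnegative. It remains to let \(\theta\) decrease to \(\theta_n\).

(ii) If \(Sf=0\), take \(g=0\). Otherwise let \(y=Sf\) and \(u=(M+aI)^{-1}y\ne0\). We have \(S(f-S^*u)=au\), and \(a>\kappa\theta_n\) implies \(a^2>\theta_n(\theta_n+a)\). Hence
\[
|f-S^*u|_a^2\ge a^2\|u\|^2>|S^*u-\operatorname{span}_nG|_a^2.
\]
By (1), some \(g\in\operatorname{span}_nG\) satisfies \(\Phi_{y,a}(g)<\Phi_{y,a}(f)=a\|f\|^2\). ∎

## 4 A two-sided approximate version of the Representer Theorem

Let \(\Omega\subset\mathcal R^d\) be compact. Let \(K\) be a Mercer kernel on \(\Omega\), that is, a continuous, symmetric and positive semidefinite one, and let \(\mathcal H_K(\Omega)\) be its reproducing kernel Hilbert space [2]. We write
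\[
K_x=K(x,\cdot),\qquad G_K=\{K_x:x\in\Omega\},\qquad s_K=\sup_{x\in\Omega}\sqrt{K(x,x)}.
\]
The identity \(f(x)=\langle f,K_x\rangle_K\) implies \(\|f\|_C\le s_K\|f\|_K\), where \(\|\cdot\|_C\) is the supremum norm.

Given inputs \(x_1,\dots,x_m\in\Omega\), not necessarily distinct, we apply Section 3 with \(X=\mathcal H_K(\Omega)\), \(G=G_K\), and \(Y=\mathcal R^m\) equipped with \(\langle u,v\rangle=\frac1m\sum_iu_iv_i\). The operators are
\[
Sf=(f(x_1),\dots,f(x_m)),\qquad S^*u=\frac1m\sum_{i=1}^mu_iK_{x_i},\qquad M=\frac1m\big(K(x_i,x_j)\big)_{i,j}.
\]
Then \(\mathcal E_{\gamma,K}=\Phi_{y,\gamma}\), and \(\sigma_n\), \(\theta_n\) depend only on the kernel and the inputs. We also use
\[
\delta_n=\sup\{\|f-\operatorname{span}_nG_K\|_K:\ \|f\|_{G_K}\le1\},
\]
which depends only on the kernel. This is the quantity estimated by the Maurey–Jones–Barron theorem and its refinements [4], [17], [21].

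We begin with two properties of these sequences. The second is proved by the barrier method of Batson, Spielman and Srivastava [6]. It is close to the column selection estimates of Cai, Xu and Xu [8], who use interlacing polynomials.

**Proposition 4.1**

*(i) For every sample, \(\sigma_n\le\delta_n\). As the sample varies, the functions \(S^*u\) with \(u\in\{-1,1\}^m\) form a \(\|\cdot\|_K\)-dense subset of the unit ball in \(G_K\)-variation.*

*(ii) For every sample, \(\theta_n\le\operatorname{tr}M/(n+1)\le s_K^2/(n+1)\).*

**Proof.** (i) We have \(\|S^*u\|_{G_K}\le\frac1m\sum_i|u_i|\le\|u\|\). By repeating inputs, every convex combination of elements of \(G_K\cup-G_K\) with rational coefficients can be written as \(S^*u\) with \(u\in\{-1,1\}^m\).

(ii) The case \(M=0\) is trivial, so after rescaling \(K\) we may assume \(\operatorname{tr}M=1\). We select at most one of the functions \(K_{x_i}\) in each step. Let \(P_k\) be the projection onto the span of those selected in the first \(k\) steps, and let \(M_k=S(I-P_k)S^*\). Selecting an index \(i\) with \((M_k)_{ii}>0\) gives
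\[
M_{k+1}=M_k-\frac{M_ke_ie_i^TM_k}{(M_k)_{ii}},
\]
where \(e_i\) is the \(i\)-th coordinate vector. We show that the selection can be made so that the eigenvalues \(\lambda_j\) of \(M_k\) satisfy
\[
k\lambda_j<1\ \text{ for all }j,\qquad \sum_j\frac{\lambda_j}{1-k\lambda_j}\le1. \tag{5}
\]
This implies \(\|S(I-P_k)\|^2=\max_j\lambda_j\le1/(k+1)\), so the statement will follow from Theorem 3.2(iv).

Condition (5) holds for \(k=0\). Assume that it holds for \(k\). If \(M_k\) has rank at most one, we can achieve \(M_{k+1}=0\). Otherwise each term of the sum in (5) is less than one, so \((k+1)\lambda_j<1\) for all \(j\). Put
\[
T=(I-(k+1)M_k)^{-1},\qquad Z=M_kT.
\]
The matrix \(Z\) is positive semidefinite and has the same null space as \(M_k\). Its eigenvalues \(z_j\) satisfy \(z_j/(1+z_j)=\lambda_j/(1-k\lambda_j)\). By the Cauchy–Schwarz inequality and (5),
\[
(\operatorname{tr}Z)^2\le\sum_j\frac{z_j}{1+z_j}\sum_jz_j(1+z_j)\le\operatorname{tr}Z+\operatorname{tr}Z^2.
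\]
Since \(Z_{ii}=0\) implies \((Z^2)_{ii}=0\), there is an index \(i\) with \(Z_{ii}>0\) and
\[
\frac{(Z^2)_{ii}}{Z_{ii}}\ge\frac{\operatorname{tr}Z^2}{\operatorname{tr}Z}\ge\operatorname{tr}Z-1.
\]
Then \((M_k)_{ii}>0\), and we select this index. As \(M_{k+1}\preceq M_k\), the first part of (5) holds for \(k+1\). The Sherman–Morrison formula and the identity \(M_k+(k+1)M_kTM_k=Z\) give
\[
M_{k+1}\big(I-(k+1)M_{k+1}\big)^{-1}=Z-\frac{Ze_ie_i^TZ}{Z_{ii}}.
\]
The trace of this matrix is at most one, which is the second part of (5). ∎

We can now state the main result.

**Theorem 4.2** *Let \(K\) be a Mercer kernel on a compact set \(\Omega\subset\mathcal R^d\), \(x_1,\dots,x_m\in\Omega\), \(y\in\mathcal R^m\) and \(\gamma>0\). Let \(g^*\) be the argminimum of \(\mathcal E_{\gamma,K}\) over \(\mathcal H_K(\Omega)\), and let*
\[
D_n=\inf_{g\in\operatorname{span}_nG_K}\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^*).
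\]
*For all integers \(n\ge1\) and \(k\ge0\) the following hold:*

*(i) \(D_n\le\dfrac{\theta_n}\gamma\,\mathcal E_{\gamma,K}(g^*)\) and \(D_n\le\dfrac{\theta_n}{\gamma+\theta_n}\|y\|^2\). In particular,*
\[
D_{2n}\le\frac{(\sigma_0\cdots\sigma_{n-1})^{2/n}}\gamma\,\mathcal E_{\gamma,K}(g^*),\qquad
D_n\le\frac{s_K^2}{\gamma(n+1)}\,\mathcal E_{\gamma,K}(g^*);
\]

*(ii) \(D_{n+k}\le(\gamma+\theta_k)\|g^*-\operatorname{span}_nG_K\|_K^2\le\dfrac{\sigma_n^2}\gamma\Big(1+\dfrac{\theta_k}\gamma\Big)\mathcal E(g^*)\);*

*(iii) if \(g_n\in\operatorname{span}_nG_K\) minimizes \(\mathcal E_{\gamma,K}\) over this set to within \(\varepsilon_n\), then*
\[
\|g_n-g^*\|_K^2\le\frac{D_n+\varepsilon_n}\gamma,\qquad \|g_n-g^*\|_C^2\le s_K^2\,\frac{D_n+\varepsilon_n}\gamma;
\]

*(iv) for the same inputs and the same \(\gamma\), there are outputs for which \(\mathcal E(g^*)=1\) and*
\[
D_n\ge\frac{\sigma_n^2}\gamma,\qquad \|g^*-\operatorname{span}_nG_K\|_K=\frac{\sigma_n}\gamma.
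\]

**Proof.** Let \(u=(M+\gamma I)^{-1}y\). By (1),
\[
g^*=S^*u,\qquad \mathcal E(g^*)=\gamma^2\|u\|^2,\qquad
\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^*)=|g-g^*|_\gamma^2\ge\gamma\|g-g^*\|_K^2. \tag{6}
\]

(i) The first inequality is Theorem 3.3(i). It can be rewritten as
\[
D_n\le\frac{\theta_n}{\gamma+\theta_n}\inf_{\operatorname{span}_nG_K}\mathcal E_{\gamma,K},
\]
and the infimum is at most \(\mathcal E_{\gamma,K}(0)=\|y\|^2\). The two special cases follow from Theorem 3.2(ii) and Proposition 4.1(ii).

(ii) Apply Proposition 3.1 with \(f=g^*\) and \(a=\gamma\). Then use \(\|g^*-\operatorname{span}_nG_K\|_K\le\sigma_n\|u\|\) and (6).

(iii) This follows from (6) and \(\|\cdot\|_C\le s_K\|\cdot\|_K\).

(iv) By compactness and homogeneity, the supremum defining \(\sigma_n\) is attained at a unit vector \(v\). Take \(y=(M+\gamma I)v/\gamma\) and use (6). ∎

With \(k=0\), part (ii) and the Maurey–Jones–Barron theorem already improve the estimate of \(D_n\) in [13, Theorem 4.3]: the term of order \(n^{-1/2}\) and the factor \(m\) both disappear. Parts (ii) and (iv) together give, for every kernel and all inputs,
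\[
\frac{\sigma_{n+k}^2}\gamma\ \le\ \sup_{y\ne0}\frac{D_{n+k}}{\mathcal E(g^*)}\ \le\ \frac{\sigma_n^2}\gamma\Big(1+\frac{\theta_k}\gamma\Big).
\]
Once \(k\) is large enough that \(\theta_k\ll\gamma\), even the leading constant is determined, up to a shift by \(k\) units.

Notice also that \(\|S(I-P)\|^2\) is the spectral error of the Nyström approximation of \(M\) when \(P\) projects onto the span of \(n\) kernel units. By Theorem 3.2(iv), every estimate of that error is an estimate of \(\theta_n\). In Section 5 we give a case where \(\theta_n\) is much smaller than all such errors.

For a loss function \(V:\mathcal R^2\to[0,\infty)\), put
\[
\mathcal E_V(f)=\frac1m\sum_{i=1}^mV(f(x_i),y_i),\qquad \mathcal E_{V,\gamma}=\mathcal E_V+\gamma\|\cdot\|_K^2.
\]
Let \(D_n^V\) be the difference between the infima of \(\mathcal E_{V,\gamma}\) over \(\operatorname{span}_nG_K\) and over \(\mathcal H_K(\Omega)\). The next theorem assumes neither convexity nor differentiability of \(V\).

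**Theorem 4.3** *Let \(K\) be a Mercer kernel, \(\gamma>0\), \(L>0\) and \(n\ge0\).*

*(i) If the functions \(V(\cdot,y_i)\) are \(L\)-Lipschitz, then \(D_n^V\le\kappa L^2\theta_n/(4\gamma)\).*

*(ii) If the functions \(\sqrt{V(\cdot,y_i)}\) are \(L\)-Lipschitz, then \(D_n^V\le(\kappa L^2\theta_n/\gamma)\inf_{\mathcal H_K(\Omega)}\mathcal E_{V,\gamma}\).*

*(iii) For the absolute value loss, the supremum of \(D_n^V\) over all samples is at least \(\delta_n^2/(4\gamma)\).*

**Proof.** For \(f\in\mathcal H_K(\Omega)\) and \(a>\kappa\theta_n\), take \(g\) from Theorem 3.3(ii) and put \(t=\|S(f-g)\|\). Under the assumption of (i),
\[
\mathcal E_{V,\gamma}(g)-\mathcal E_{V,\gamma}(f)\le Lt-\frac\gamma at^2\le\frac{L^2a}{4\gamma}.
\]
Under the assumption of (ii), Minkowski's inequality gives \(\sqrt{\mathcal E_V(g)}\le\sqrt{\mathcal E_V(f)}+Lt\). With \(c=L^2a/\gamma\), it follows that
\[
\mathcal E_V(g)\le(1+c)\mathcal E_V(f)+(1+1/c)L^2t^2\le(1+c)\big(\mathcal E_{V,\gamma}(f)-\gamma\|g\|_K^2\big).
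\]
Hence \(\mathcal E_{V,\gamma}(g)\le(1+c)\mathcal E_{V,\gamma}(f)\). Taking the infimum over \(f\) and letting \(a\) decrease to \(\kappa\theta_n\) proves (i) and (ii).

(iii) For any inputs and \(u\in\{-1,1\}^m\), put \(f=S^*u/(2\gamma)\) and \(y=Sf\). For every \(e\in\mathcal H_K(\Omega)\),
\[
\mathcal E_{V,\gamma}(f-e)-\mathcal E_{V,\gamma}(f)=\frac1m\sum_i\big(|e(x_i)|-u_ie(x_i)\big)+\gamma\|e\|_K^2\ge\gamma\|e\|_K^2.
\]
So \(D_n^V\ge\|S^*u-\operatorname{span}_nG_K\|_K^2/(4\gamma)\), and Proposition 4.1(i) completes the proof. ∎

Part (i) covers the absolute value, hinge and \(\varepsilon\)-insensitive losses and their truncations. Part (ii) covers the logistic and squared hinge losses.

## 5 Rates that hold for all data

We return to the square loss. For a fixed kernel, let \(R_n(\gamma)\) be the supremum of the relative error \(D_n/\mathcal E_{\gamma,K}(g^*)\) over all samples, of all sizes, with \(y\ne0\).

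**Theorem 5.1** *For every Mercer kernel and every integer \(n\ge1\) the following hold:*

*(i) if \(n\ge s_K^2/\gamma\), then \(\dfrac{\delta_{3n}^2}{5\gamma}\le R_{2n}(\gamma)\le\dfrac{2\delta_n^2}\gamma\);*

*(ii) \(\sup_{\gamma>0}\gamma R_n(\gamma)\ge\delta_n^2\), and for every \(\alpha>0\),*
\[
\sup_{\gamma>0}\gamma R_n(\gamma)=O(n^{-2\alpha})\quad\text{if and only if}\quad\delta_n=O(n^{-\alpha});
\]

*(iii) \(R_n(\gamma)\le s_K^2/(\gamma(n+1))\). In a bound valid for all kernels and all \(\gamma\), the factor \(n+1\) cannot be replaced by any number larger than \((\sqrt n+1)^2\).*

**Proof.** For \(u\in\{-1,1\}^m\) and \(y=(M+\gamma I)u\), we have \(g^*=S^*u\) and \(\mathcal E_{\gamma,K}(g^*)=\gamma^2+\gamma\|S^*u\|_K^2\). By (6) and Proposition 4.1(i), for every \(N\),
\[
R_N(\gamma)\ge\frac{\|h-\operatorname{span}_NG_K\|_K^2}{\gamma+\|h\|_K^2}\qquad\text{whenever }\|h\|_{G_K}\le1. \tag{7}
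\]

(i) Here \(\theta_n\le\gamma\), so the upper bound follows from Theorem 4.2(ii) with \(k=n\). For the lower bound, let \(f\in\operatorname{conv}(G_K\cup-G_K)\). Maurey's lemma gives an average \(p\) of \(n\) elements of \(G_K\cup-G_K\) with \(\|f-p\|_K^2\le\gamma\). The function \(h=(f-p)/2\) satisfies
\[
\|h\|_{G_K}\le1,\qquad\|h\|_K^2\le\gamma/4,\qquad
\|h-\operatorname{span}_{2n}G_K\|_K\ge\tfrac12\|f-\operatorname{span}_{3n}G_K\|_K.
\]
Insert it in (7) and take the supremum over \(f\).

(ii) Multiplying (7) by \(\gamma\) and letting \(\gamma\to\infty\) gives the inequality, and hence one implication. The other follows from \(\sigma_n\le\delta_n\) and Theorems 3.2(iii) and 4.2(i).

(iii) The upper bound is contained in Theorem 4.2(i). For its sharpness, put \(r=1/(\sqrt n+1)\) and \(r_j=r+(1-r)/j\), so that \(r_n=1/\sqrt n\). Let \(K\) be the Gaussian kernel on the set \(\Omega\) of the \(m>n\) vertices of a regular simplex, scaled so that \(K(x,z)=r\) for \(x\ne z\). Then \(s_K=1\).

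The function \(h=\frac1m\sum_{x\in\Omega}K_x\) satisfies \(\|h\|_K^2=\langle h,K_x\rangle_K=r_m\) for all \(x\in\Omega\). Its projection onto the span of any \(n\) distinct units has squared norm \(r_m^2/r_n\). Hence \(\delta_n^2\ge r_m-r_m^2/r_n\), which tends to \(r-r^2\sqrt n=r^2\) as \(m\to\infty\). Now apply (ii). ∎

Thus the constant in the universal bound (iii) is asymptotically optimal, and a faster polynomial rate holds exactly when the Maurey–Jones–Barron rate can be polynomially improved for the kernel.

We apply this to additive kernels, which are widely used for classification of histograms [16]. On \(\Omega=[0,1]^d\) they have the form
\[
K(x,z)=\frac1d\sum_{j=1}^dK^{(j)}(x^{(j)},z^{(j)}), \tag{8}
\]
where \(x^{(j)}\) is the \(j\)-th coordinate of \(x\) and each \(K^{(j)}\) is a Mercer kernel on \([0,1]\). The choice \(K^{(j)}(s,t)=\min(s,t)\) gives the *intersection kernel*. Our estimate of \(\delta_n\) uses stratified sampling, in the spirit of Makovoz [17].

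**Theorem 5.2** *Let \(d,n\) be positive integers and \(\gamma>0\).*

*(i) Let \(K\) have the form (8), with \(K^{(j)}(t,t)\le\beta\) and \(|K^{(j)}(s,t)-K^{(j)}(s',t)|\le\beta|s-s'|\) for all \(j,s,s',t\), where \(\beta>0\). Then for every sample, \(\theta_n\le256\beta/(n+1)^2\). Consequently,*
\[
R_n(\gamma)\le\frac{256\beta}{\gamma(n+1)^2},\qquad D_n\le\frac{\|y\|^2}{1+\gamma(n+1)^2/(256\beta)}.
\]

*(ii) For the intersection kernel, for which \(\beta=1\), there is a sample with \(y\neq0\) and*
\[
D_n\ge\frac{\|y\|^2}{72(1+4\gamma n^2)}.
\]

*(iii) For the intersection kernel with \(d>2n\) a power of two, there is a sample with \(y\ne0\) such that every network \(g\) with at most \(n\) centers, all among the inputs, satisfies*
\[
\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^*)\ge\frac{\|y\|^2}{2(1+8\gamma n)}.
\]
*For the same inputs and any \(n\)-dimensional subspace \(W\subset\mathcal H_K(\Omega)\), there are nonzero outputs for which this inequality holds for all \(g\in W\).*

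**Proof.** (i) The assumptions give \(s_K^2\le\beta\) and
\[
\|K_x-K_z\|_K^2\le\frac{2\beta}d\sum_j|x^{(j)}-z^{(j)}|.
\]
Let \(f=\sum_ic_iK_{z_i}\) be a convex combination. For each \(j\), let \(Q_j:[0,1]\to[0,1]\) be a nondecreasing step function whose distribution under Lebesgue measure puts the weights \(c_i\) at the points \(z_i^{(j)}\). Put \(Q=(Q_1,\dots,Q_d)\). By (8), \(f\) depends only on these \(d\) distributions, so
\[
f=\int_0^1K_{Q(s)}\,ds.
\]

Choose independent points \(s_l\), uniformly distributed in \([(l-1)/N,l/N]\), for \(l=1,\dots,N\). The random network \(\frac1N\sum_lK_{Q(s_l)}\) has mean \(f\). The variance of \(K_{Q(s_l)}\) is half the mean squared distance between two independent copies, so it is at most
\[
\frac\beta d\sum_j\big(Q_j(l/N)-Q_j((l-1)/N)\big).
\]
These bounds sum over \(l\) to at most \(\beta\). Hence \(\|f-\operatorname{span}_NG_K\|_K\le\sqrt\beta/N\).

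Every element of \(\operatorname{conv}(G_K\cup-G_K)\) has the form \(pf_1-(1-p)f_2\), with \(p\in[0,1]\) and \(f_1,f_2\in\operatorname{conv}G_K\). Thus \(\delta_{2N}\le\sqrt\beta/N\). Together with \(\delta_1\le\delta_0\le\sqrt\beta\), this gives \(\delta_j\le4\sqrt\beta/(j+1)\) for all \(j\ge0\). Theorems 3.2(iii) and 4.2(i) now yield the statement.

(ii) For the intersection kernel,
\[
\Big\|\sum_iw_iK_{z_i}\Big\|_K^2=\frac1d\sum_{j=1}^d\int_0^1\Big(\sum_iw_i\mathbf 1_{[0,z_i^{(j)}]}(t)\Big)^2dt. \tag{9}
\]
Suppose first that \(16\gamma n^2\ge1\). Let \(m=4n\) and \(x_i=(i/m,\dots,i/m)\). Choose \(c_i\) with \(|c_i|\le2\) so that \(\phi=\sum_ic_i\mathbf 1_{[0,i/m]}\) equals \((-1)^{i-1}\) on \(((i-1)/m,i/m)\). Put \(u_i=mc_i\) and \(y=(M+\gamma I)u\). Then \(g^*=\sum_ic_iK_{x_i}\) and \(g^*(x_i)=\int_0^{i/m}\phi\in\{0,1/m\}\), so
\[
\|y\|\le1/m+2\gamma m\le3\gamma m.
\]

For \(g\in\operatorname{span}_nG_K\) and each \(j\), the step function associated with \(g\) in (9) has at most \(n\) jumps in \((0,1)\). It is therefore constant on at least \(n\) of the \(2n\) intervals \(((2l-2)/m,2l/m)\). On each such interval, the integral of its squared difference from \(\phi\) is at least \(2/m\). Hence \(\|g-g^*\|_K^2\ge1/2\), and (6) gives
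\[
D_n\ge\frac\gamma2\ge\frac{\|y\|^2}{288\gamma n^2}.
\]

If \(16\gamma n^2<1\), use the sample constructed for the least positive integer \(n'\) with \(16\gamma n'^2\ge1\). Then \(n'>n\) and \(n'\le2(n'-1)\), so \(16\gamma n'^2<4\) and \(D_n\ge D_{n'}\ge\|y\|^2/72\).

(iii) Take as inputs \(m=2n\) nonconstant rows of the Sylvester–Hadamard matrix of order \(d\), with \(-1\) replaced by \(0\). Then \(K(x_i,x_i)=1/2\) and \(K(x_i,x_l)=1/4\) for \(i\ne l\). The least eigenvalue of \(M\) is \(\lambda=1/(8n)\), and its eigenvectors are the vectors with zero sum.

Let \(y\in\{-1,1\}^m\) have zero sum, so that \(g^*=S^*u\) with \(u=y/(\lambda+\gamma)\). A network with at most \(n\) centers among the inputs is \(g=S^*v\), where at least half of the coordinates of \(v\) vanish. By (6),
\[
\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^*)=\big\langle(M^2+\gamma M)(u-v),u-v\big\rangle\ge\frac\lambda{2(\lambda+\gamma)}=\frac{\|y\|^2}{2(1+8\gamma n)}.
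\]

Given \(W\), choose instead \(y\ne0\) orthogonal to \(S(W)\). Then \(\mathcal E_{\gamma,K}\ge\|y\|^2\) on \(W\), while (1) gives \(\mathcal E_{\gamma,K}(g^*)\le\gamma\|y\|^2/(\gamma+\lambda)\). The difference is at least \(\|y\|^2/(1+8\gamma n)\). ∎

For the intersection kernel, the worst value of \(D_n/\|y\|^2\) is therefore \(1/(1+\gamma n^2)\) up to absolute constants, for all \(d\), \(n\) and \(\gamma\). By (iii), in high dimensions this rate is out of reach for the Nyström method, for stochastic gradient descent, and for every other rule that selects \(n\) centers among the inputs.
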